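# The price of the matroid oracle in parallel submodular maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel algorithms for maximizing a monotone submodular function over a matroid consult two oracles, one for the function and one for the matroid. We ask how much of their adaptivity is due to the second. For every fixed $k$, the best approximation factor achievable in $k$ rounds is $\tilde\Theta(n^{1/(2k+2)})$ when the matroid is known, and $\tilde\Theta(n^{1/(k+1)})$ when it is given by a span or rank oracle. Hiding the matroid thus squares the factor. The latter bound is already tight for unweighted matroid intersection, where a constant factor requires $(1-o(1))\log n/\log\log n$ rounds of rank queries. The matroid is also an obstacle by itself: $\Omega(\log n/\log\log n)$ rounds of matroid queries remain necessary when the objective is a known coverage function. The upper bounds come from one algorithm that alternates between two filters, and it extends to matchoids.

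## 1 Introduction

Let $\mathcal M=(\mathcal N,\mathcal I)$ be a matroid on $n$ elements and let $f$ be a monotone submodular function on $\mathcal N$. (Definitions are in Appendix A.) Maximizing $f$ over $\mathcal I$ is a basic problem of combinatorial optimization. The greedy algorithm attains half of the optimum [FNW78], and continuous greedy attains a $1-1/e$ fraction [CCPV11].

Both algorithms are highly sequential. Balkanski and Singer [BS18] proposed to measure this by **adaptivity**, the number of rounds of parallel oracle queries. They proved that a constant factor needs $\Omega(\log n/\log\log n)$ rounds, even under a cardinality constraint. Algorithms with polylogarithmic adaptivity for matroids followed [CQ19, BRS19, ENV19].

Chekuri and Quanrud [CQ19] identify two reasons why greedy is sequential: earlier choices lower the marginal values of later elements, and earlier choices make later elements infeasible. They accordingly count rounds of span queries to the matroid as well as value queries to $f$. The lower bound of [BS18] comes entirely from the first reason. The second might appear harmless, since a single round of span queries maximizes any known linear function over any matroid. Does it cost anything, and if so, how much?

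We first fix the model. We assume that $f(\emptyset)=0$ and that $\mathcal M$ has no loops; one preliminary round would remove them. A **$k$-adaptive** algorithm makes $k\ge1$ rounds of queries and always outputs an independent set $I$. It has **factor** $\alpha$ if $\mathbb E[f(I)]\ge \mathrm{OPT}/\alpha$ on every instance. We call $f$ or $\mathcal M$ **known** if queries to it are not counted.

Our algorithms make $O(kn\log(kn))$ value and span queries. Our lower bounds allow unlimited computation and a total of $Q$ value and rank queries. They are stated in terms of
$$h=\lceil 4\log_2(Qn^2)\rceil,$$
which is $O(\log n)$ when $Q$ is polynomial.

**Theorem 1.1.** *Suppose $f$ and $\mathcal M$ are both given by oracles.*

- *There is a $k$-adaptive algorithm with factor $O(k^2n^{1/(k+1)}\log^2 n)$.*
- *Every $k$-adaptive algorithm has factor at least $\frac{(n/h)^{1/(k+1)}}{48(k+2)}$, even if $f$ is a matroid rank function.*

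Knowing the matroid halves the exponent.

**Theorem 1.2.** *Suppose $\mathcal M$ is known.*

- *There is a $k$-adaptive algorithm with factor $O(k^2n^{1/(2k+2)}\log^2 n)$.*
- *Every $k$-adaptive algorithm has factor at least $\frac{(n/h)^{1/(2k+2)}}{12(k+4)}$, even for a cardinality constraint.*

The lower bound in Theorem 1.2 is essentially that of [BS18], and we include a short proof for completeness. The upper bound shows that its exponent is optimal for every $k$, and that no known matroid has a worse exponent. Together, the two theorems say that $k$ rounds with a known matroid are worth $2k+1$ rounds with a hidden one.

Next we isolate the matroid by giving the objective away.

**Theorem 1.3.** *Suppose $f$ is known.*

- *There is a $k$-adaptive algorithm with factor $O(k^2n^{1/(2k+1)}\log^2 n)$.*
- *Every $k$-adaptive algorithm has factor at least $\frac{(n/h)^{1/(4k)}}{16(k+1)}$, even if $f(S)$ counts how many of a fixed family of disjoint groups $S$ meets.*

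In particular, the matroid alone forces $\Omega(\log n/\log\log n)$ rounds for any polylogarithmic factor, and that many rounds suffice for such a factor.

**Remark 1.4.** The exponents in Theorem 1.3 do not match, and we leave the exact exponent of $n$ open in this case. For matroid rank objectives they do match as a function of $n/\mathrm{OPT}$ (Remark 4.1).

The results extend to combinations of matroids, with an oracle for each underlying matroid.

**Theorem 1.5.** *For $p$-matchoids there is a $k$-adaptive algorithm with factor $O(pk^2n^{1/(k+1)}\log^2n)$. For $f(S)=|S|$ the factor improves to $O(pk\,n^{1/(k+1)})$. The lower bound of Theorem 1.1 holds for $f(S)=|S|$ over the intersection of two matroids.*

Hence a constant-factor approximation for matroid intersection with polynomially many rank queries needs $(1-o(1))\log n/\log\log n$ rounds.

### 1.1 Overview of techniques

The algorithm keeps a shrinking set of candidates and samples it at a rate that grows by a factor $K$ per step. A *span filter* discards the candidates that the sample is likely to span. A *margin filter* discards those whose marginal value is likely to become small.

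A span filter can discard much of the optimum only if the sample has large rank. If the preceding step was a margin filter, then a base of such a sample already has about a $1/K$ fraction of the optimal value. Symmetrically, a margin filter is harmless after a span filter, unless a good solution has already been found. So each filter pays for the next one, and $\ell$ steps allow $K=n^{1/(\ell+1)}$. When one oracle is known, every second step is free.

The lower bounds mirror this alternation. The ground set is split into hidden layers of geometrically decreasing size, which have small rank in the objective and in the constraint by turns. A query large enough to detect that a deep layer has small rank contains so many elements of the preceding layer that it has full rank anyway. Each round therefore exposes just one layer.

When the objective is known, the algorithm can see which sets have low value. There we let the matroid choose secretly which of these sets act as decoys.

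### 1.2 Further discussion and related work

With only an *independence* oracle, even maximizing cardinality takes $\tilde\Omega(n^{1/3})$ rounds [KUW88, BRS19]. Those bounds disappear with a span oracle. With rank oracles, Chakrabarty, Chen and Khanna [CCK21] proved that *exact* matroid intersection needs $\tilde\Omega(n^{1/3})$ rounds. We know of no earlier superconstant bound for constant-factor approximation with rank oracles. The lower bound for gross substitutes in [KQBS20] is for a cardinality constraint, under which matroid rank functions are easy.

On the algorithmic side, Blikstad and Tu [BT25] approximate matroid intersection with additive error $\epsilon n$ in $O(1/\epsilon^2)$ rounds. Theorem 1.5 shows that no bound independent of $n$ is possible for multiplicative error. For one round and a cardinality constraint, the exponent $1/4$ of Theorem 1.2 already appears in [BRS17]. We are not aware of matching exponents for general $k$.

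Several ingredients are borrowed.

- The two tests in our filters are those of the greedy sampling procedure of [CQ19]. We apply them separately, on a fixed schedule, and without contraction.
- Discarding elements by testing them against a random sample appears in [KMVV15, BS18].
- Our use of the Harris inequality follows the analysis of monotone contention resolution schemes [CVZ14].
- Exposing one hidden layer per round is the method of [KUW88, BS18, CCK21]. The last of these also divides layers between two matroids by parity.
- Small decoys that imitate the optimum are in the spirit of the distributed lower bounds of [KMW16].

**Organization.** Section 2 analyzes a single filter, and Section 3 iterates it. Section 4 proves the lower bounds. Section 5 implements the filters by sampling.

**Notation.** Fix an order on $\mathcal N$, and let $S_{<e}$ be the elements of $S$ that precede $e$. We write $f_S(e)=f(S+e)-f(S)$. The notation $R\sim\delta X$ means that $R$ contains each element of $X$ independently with probability $\delta$, and $F(\delta X)=\mathbb E[f(R)]$. Let
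$$B(R)=\{e\in R: e\notin \operatorname{span}(R_{<e})\}.$$
This is a base of $R$, and it is computed with one round of span queries.

## 2 Filtering by samples

Fix a threshold $\tau>0$. A set $R$ **span-blocks** $e$ if $e\in\operatorname{span}(R-e)$. It **margin-blocks** $e$ if $f_{R-e}(e)<\tau$. Both properties are preserved when $R$ grows.

A **span filter of $X$ at rate $\delta$** is a set $Y\subseteq X$ such that, for $R\sim\delta X$,

1. each $e\in Y$ is span-blocked with probability at most $1/2$;
2. each $e\in X\setminus Y$ is span-blocked with probability at least $1/4$.

A **margin filter** is defined in the same way, with margin-blocking. Either can be computed in one round (Section 5).

Call a set $O$ **$\tau$-rich** if it is independent and $f_{O_{<o}}(o)\ge2\tau$ for all $o\in O$. Such a set has $f(O)\ge 2\tau|O|$, and its subsets are $\tau$-rich. We first bound how much of it a filter can discard.

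**Lemma 2.1.** *Let $O$ be $\tau$-rich, let $Y$ be a filter of $X$ at rate $\delta$, and let $R\sim\delta X$. Then $|O\cap(X\setminus Y)|$ is at most $4\,\mathbb E[\operatorname{rank}(R)]$ for a span filter, and at most $4\,\mathbb E[f(R)]/\tau$ for a margin filter.*

*Proof.* Each discarded element is blocked with probability at least $1/4$. So it suffices to show that a fixed $R$ blocks at most $\operatorname{rank}(R)$, respectively $f(R)/\tau$, elements of $O$.

The span-blocked elements of $O$ form an independent subset of $\operatorname{span}(R)$, which gives the first bound.

For the second, let $a_o=f_{O_{<o}}(o)-f_{R\cup O_{<o}}(o)\ge0$. If $o$ is margin-blocked, then $f_{R\cup O_{<o}}(o)\le f_{R-o}(o)<\tau$, so $a_o>\tau$. By telescoping and monotonicity,
$$\sum_{o\in O}a_o=f(O)-f(R\cup O)+f(R)\le f(R).\qquad\square$$

The next lemma turns both bounds into the value of a feasible set.

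**Lemma 2.2.** *Let $R\sim\delta X$ and $K\ge1$.*

1. *If $Y$ is a span filter of $X$ at rate $\delta$, then $\mathbb E[f(B(R))]\ge \frac12F(\delta Y)$.*
2. *If $X$ is a margin filter of some set at rate $\delta/K$, then $\mathbb E[f(B(R))]\ge\frac{\tau}{2K}\,\mathbb E[\operatorname{rank}(R)]$.*

*Proof.* Write $R=\{e\in X:U_e\le\delta\}$ for independent uniform $U_e\in[0,1]$. Let $A_e$ be the indicator of $e\notin\operatorname{span}(R_{<e})$. It does not depend on $U_e$, and it is nondecreasing in the other variables.

(1) Let $R'=R\cap Y$. We have
$$
\begin{aligned}
\mathbb E[f(B(R))]&\overset{(a)}{\ge}\mathbb E\Big[\sum_{e\in R'}A_e\,f_{R'_{<e}}(e)\Big]
\overset{(b)}{=}\delta\sum_{e\in Y}\mathbb E\big[A_e\,f_{R'_{<e}}(e)\big]\\
&\overset{(c)}{\ge}\frac\delta2\sum_{e\in Y}\mathbb E\big[f_{R'_{<e}}(e)\big]
\overset{(d)}{=}\frac12F(\delta Y).
\end{aligned}
$$
Here (a) is by monotonicity and submodularity, and (b) is by independence from $U_e$. Step (c) uses the Harris inequality and $\mathbb E[A_e]\ge1/2$. Step (d) is by telescoping.

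(2) Let $R'=\{e\in X:U_e\le\delta/K\}$ and
$$C=\{e\in R'\cap B(R): f_{R'-e}(e)\ge\tau\}.$$
Then $f(B(R))\ge f(C)\ge\tau|C|$. Each $e\in X$ passed a margin filter at rate $\delta/K$ on a superset of $X$, so $\Pr[f_{R'-e}(e)\ge\tau]\ge1/2$. This event is also independent of $U_e$ and nondecreasing in the other variables. The Harris inequality gives
$$\Pr[e\in C]\ge\frac{\delta}{2K}\,\mathbb E[A_e]=\frac1{2K}\Pr[e\in B(R)].$$
Summing over $e$ and using $|B(R)|=\operatorname{rank}(R)$ completes the proof. $\square$

## 3 Alternating the filters

The algorithm alternates the two filters, ending with a span filter. Let $\Lambda=\lceil\log_2 4n\rceil$. We may assume that $f$ is not identically zero.

> **alternating-filter**$(\mathcal M,f,\ell)$
>
> 1. Let $e^*$ maximize $f(e)$ and let $W=f(e^*)$. Choose $j\in\{1,\dots,\Lambda\}$ uniformly and set $\tau=2^{-j}W$.
> 2. Set $K=n^{1/(\ell+1)}$, $\delta_t=K^{t-\ell-1}$ and $\mathcal N_0=\mathcal N$.
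> 3. For $t=1,\dots,\ell$:
>    - If $\ell-t$ is odd, let $\mathcal N_t$ be a margin filter of $\mathcal N_{t-1}$ at rate $\delta_t$.
>    - If $\ell-t$ is even, let $\mathcal N_t$ be a span filter of $\mathcal N_{t-1}$ at rate $\delta_t$. Also draw a fresh $R_t\sim\delta_t\mathcal N_{t-1}$ and let $B_t=B(R_t)$.
> 4. Return one of $\{e^*\}$ and the sets $B_t$, uniformly at random.

Note that $\delta_1=K/n$ and $\delta_\ell=1/K$.

**Lemma 3.1.** *For some choice of $j$ there is a $\tau$-rich set $O$ with $\tau|O|\ge\mathrm{OPT}/(8\Lambda)$.*

*Proof.* Let $T$ be an optimal set and let $\mu_o=f_{T_{<o}}(o)\le W$. Since there are no loops, $W\le\mathrm{OPT}$. So the elements with $\mu_o<W/(2n)$ contribute at most $\mathrm{OPT}/2$ in total.

The $\Lambda$ intervals $[2\tau,4\tau)$ cover $[W/(2n),W]$. For one of them, the set $O=\{o\in T:\mu_o\in[2\tau,4\tau)\}$ has
$$4\tau|O|\ge\sum_{o\in O}\mu_o\ge\mathrm{OPT}/(2\Lambda).$$
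This set is $\tau$-rich by submodularity. $\square$

**Theorem 3.2.** *The algorithm has factor $O(\ell^2n^{1/(\ell+1)}\log^2n)$.*

*Proof.* With probability at least $1/(2\Lambda)$, the index $j$ is as in Lemma 3.1 and all the filters are computed correctly (Lemma 5.1). Condition on such an outcome of $j$ and of the samples used by the filters. The sets $\mathcal N_t$ are then fixed, and the $R_t$ retain their distributions. Let $V$ be the maximum of $W$ and the values $\mathbb E[f(B_t)]$.

We claim that each step discards at most $8KV/\tau$ elements of $O$. Let $R\sim\delta_t\mathcal N_{t-1}$ and apply Lemma 2.1 in each of three cases.

- If $t=1$, then $\mathbb E|R|=K$. Hence $\mathbb E[f(R)]\le KW\le KV$ and $\mathbb E[\operatorname{rank}(R)]\le K\le KV/\tau$.
- If $t\ge2$ is a span step, then step $t-1$ was a margin step. Lemma 2.2(2) gives $\mathbb E[\operatorname{rank}(R)]\le2KV/\tau$.
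- If $t\ge2$ is a margin step, then step $t-1$ was a span step. Concavity and Lemma 2.2(1) give $\mathbb E[f(R)]\le K\,F(\delta_{t-1}\mathcal N_{t-1})\le2KV$.

This proves the claim. The last step is a span step, so
$$
V\overset{(a)}{\ge}\frac12F(\delta_\ell\mathcal N_\ell)\overset{(b)}{\ge}\frac{f(\mathcal N_\ell)}{2K}\overset{(c)}{\ge}\frac{\tau\,|O\cap\mathcal N_\ell|}{K},
$$
where (a) is Lemma 2.2(1), (b) is concavity, and (c) is monotonicity and richness. Adding the discarded elements to the survivors yields
$$\tau|O|\le(8\ell+1)KV.$$
The output has conditional expected value at least $V/(\ell+1)$. The theorem now follows from Lemma 3.1. $\square$

*Proof of the upper bounds in Theorems 1.1–1.3.* A span step takes one round of span queries, including those for $B_t$. A margin step takes one round of value queries. The singleton values can be requested in the first counted round, because $\tau$ is needed only to interpret the answers in margin steps.

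- With two oracles, take $\ell=k$.
- With $\mathcal M$ known, take $\ell=2k+1$, which has $k$ margin steps.
- With $f$ known, take $\ell=2k$, which has $k$ span steps. $\square$

### 3.1 Beyond matroids

*Proof of the upper bounds in Theorem 1.5.* Take $\ell=k$. In every step use a joint filter, in which an element is blocked if it is span-blocked or margin-blocked. Compute $B_t$ in every step, and condition and define $V$ as before.

A set $R$ span-blocks at most $p|R|$ elements of an independent set, by summing over the underlying matroids. The proof of Lemma 2.1 therefore shows that step $t$ discards at most
$$4\big(p\,\mathbb E|R_t|+\mathbb E[f(R_t)]/\tau\big)$$
elements of $O$.

The proof of Lemma 2.2(1) is unchanged, so $F(\delta_t\mathcal N_t)\le2V$. Each element of $\mathcal N_t$ has margin at least $\tau$ against a sample of $\delta_t\mathcal N_t$ with probability at least $1/2$. Telescoping then gives $F(\delta_t\mathcal N_t)\ge\tau\delta_t|\mathcal N_t|/2$.

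It follows that $\tau\,\mathbb E|R_t|\le4KV$ and $\mathbb E[f(R_t)]\le2KV$ for $t\ge2$. Both bounds hold for $t=1$ as before. Hence
$$\tau|O|\le\big((16p+8)k+1\big)KV,$$
and we conclude as in Theorem 3.2.

If $f(S)=|S|$, fix $\tau=1/2$, so that an optimal set is $\tau$-rich, and return the largest candidate. This removes both factors of $\Lambda$ and the factor $k+1$. $\square$

## 4 Lower bounds

Each construction draws disjoint random **layers** $L_1,L_2,\dots$ and fixes a capacity $b$. For a set $J$ of indices, let
$$c_J(S)=|S|-\sum_{j\in J}\max\{0,|S\cap L_j|-b\}.$$
This is the rank function of the partition matroid that allows at most $b$ elements from each layer in $J$. For an integer $r$, the function $\min\{r,c_J\}$ is the rank function of its truncation. We write $[t]=\{1,\dots,t\}$.

Fix a $k$-adaptive algorithm with factor $\alpha$. Its random bits are independent of the layers, and we condition on them when analyzing its queries.

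In each construction we define, for every $t$, oracles that depend only on $L_1,\dots,L_t$. The **hybrid run** answers round $t$ with these oracles. Its queries in round $t$ are thus determined by $L_1,\dots,L_{t-1}$. If all its answers agree with the oracles of an instance, then by induction on the rounds it is the actual run on that instance. (Should inconsistent answers cause the algorithm to exceed $Q$ queries or give no output, we stop it and output $\emptyset$.)

Each proof uses an integer $\beta=\lfloor x/c\rfloor$, where $x$ is the numerator of the claimed bound and $c\ge3$ is a constant. If $\beta=0$, the claimed bound is below $1$ and there is nothing to prove. Otherwise $\beta\ge x/(2c)$ and $k\le n$. We also note that
$$2^{-h}\le e^{-h/4}\le 1/(Qn^2).$$

### 4.1 Two oracles

*Proof of the lower bounds in Theorems 1.1 and 1.5.* Set
$$\beta=\big\lfloor (n/h)^{1/(k+1)}/12\big\rfloor,\qquad \Delta=12\beta,\qquad b=h,\qquad r=\beta b.$$
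Place each element independently in one of $L_1,\dots,L_{k+1}$, choosing $L_j$ with probability proportional to $\Delta^{-j}$. For a parity $i$, define
$$\rho_i^t=\min\{r,\ c_{\{j\le t\,:\,j\equiv i \bmod 2\}}\}.$$

For a given $t$, take the objective $\rho^t_k$ and the matroid with rank function $\rho^t_{k+1}$. The **high** instance has $t=k$ and the **low** instance has $t=k+1$. The two have the same objective $f$. They differ only in that the low matroid caps $L_{k+1}$.

*The two optima.* In the low instance, every layer is capped in one of the two matroids. A common independent set therefore has at most $(k+1)b$ elements. Equivalently, every feasible set has $f$-value at most $(k+1)b$.

In the high instance, $L_{k+1}$ is capped in neither matroid, so $\mathrm{OPT}=r$ whenever $|L_{k+1}|\ge r$. Since $n\ge b\Delta^{k+1}$,
$$\mathbb E|L_{k+1}|\ge(1-1/\Delta)\,n\Delta^{-k}\ge11r.$$
Chebyshev's inequality gives $\mathbb E[\mathrm{OPT}]\ge r/2$.

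*One layer per round.* The hybrid run answers round $t$ with the two functions $\rho_i^t$. For $j\ge2$, call $S$ **safe at $j$** if
$$|S\cap L_j|\le b\quad\text{or}\quad|S\cap L_{j-1}|\ge r.$$

If $S$ is safe at every $j>t$, then $\rho_i^{t'}(S)=\rho_i^t(S)$ for all $t'\ge t$ and both parities $i$. Indeed, suppose some $j>t$ of parity $i$ has $|S\cap L_j|>b$. Then $S$ has $r$ elements in $L_{j-1}$, which is never capped for parity $i$, so both sides equal $r$. If there is no such $j$, the additional terms vanish.

Let $S$ be a query in round $t$ of the hybrid run, and let $j>t$. Condition on $L_1,\dots,L_{j-2}$ and on the union $L_{j-1}\cup L_j$. This determines $S$ and $w=|S\cap(L_{j-1}\cup L_j)|$. The variable $X=|S\cap L_j|$ is binomial with mean $w/(\Delta+1)$. If $S$ is unsafe at $j$, then $X>\max\{b,w-r\}$. There are two cases.

- If $w\le2r$, then $b=12r/\Delta\ge6\,\mathbb E[X]$.
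- If $w>2r$, then $w-r>w/2\ge6\,\mathbb E[X]$, because $\Delta\ge 12$.

In both cases the Chernoff bound shows that $S$ is unsafe at $j$ with probability at most $2^{-b}$. By a union bound, with probability at least $1-Qk2^{-h}\ge1-1/n$, the hybrid run is the actual run on both instances.

*Conclusion.* In that event the output on the high instance is also the output on the low instance. It must then be feasible in the low instance, so its value is at most $(k+1)b$. The expected value on the high instance is thus at most $(k+1)b+r/n\le(k+2)b$. Therefore
$$\alpha\ge\frac{r/2}{(k+2)b}=\frac{\beta}{2(k+2)},$$
as claimed. The same argument bounds the size of the output when a common independent set of the two matroids is required. $\square$

### 4.2 A known objective

*Proof of the lower bound in Theorem 1.3.* Set
$$\beta=\big\lfloor (n/h)^{1/(4k)}/4\big\rfloor,\qquad\Delta=12\beta^2,\qquad D=\Delta^k,\qquad m=hD,\qquad b=m/\beta.$$
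Since $mD\le h(4\beta)^{4k}\le n$, we can fix $m$ disjoint groups of size $D$. Let $f(S)$ be the number of groups that $S$ meets. This function involves no randomness.

We divide the ground set into layers $L_1,\dots,L_{k+1}$ and a free set $Z$. Elements outside all groups go to $Z$. Each group $G$ is divided independently, starting from $G_1=G$. At stage $t=1,\dots,k$:

- With probability $1/\beta$, the group becomes a **decoy**. All of $G_t$ goes to $Z$, and the process stops for this group.
- Otherwise, choose a uniformly random $G_{t+1}\subseteq G_t$ of size $|G_t|/\Delta$, and put $G_t\setminus G_{t+1}$ in $L_t$.

If the group never becomes a decoy, the single element of $G_{k+1}$ goes to $L_{k+1}$.

Let $\rho^t=\min\{m,c_{[t]}\}$. The high instance has rank function $\rho^k$, and the low instance has $\rho^{k+1}$.

*The two optima.* Every group meets $Z\cup L_{k+1}$, so $\mathrm{OPT}=m$ in the high instance. In the low instance, a feasible set meets at most $(k+1)b$ groups that are not decoys. The expected number of decoys is at most $km/\beta=kb$. So the low optimum has expectation at most $(2k+1)b$.

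*One layer per round.* The hybrid run answers round $t$ with $\rho^t$. Now call $S$ safe at $j$ if $|S\cap L_j|\le b$ or $|S\cap Z|\ge m$. As before, a set that is safe at every $j>t$ receives the same answer from $\rho^t$, $\rho^k$ and $\rho^{k+1}$.

Let $S$ be a query in round $t$, and let $j>t$. Condition on stages $1,\dots,j-2$ of all groups. This determines $S$, the groups still running, and their sets $G_{j-1}$. Summing over the running groups, define
$$w=\sum_G|S\cap G_{j-1}|,\qquad X=\sum_G|S\cap G_j|,\qquad Y=\sum_{G\text{ becomes a decoy at stage }j-1}|S\cap G_{j-1}|,$$
where $G_j=\emptyset$ for a new decoy. Then $|S\cap L_j|\le X$ and $|S\cap Z|\ge Y$. There are two cases.

- Suppose $w\le2\beta m$. Then $X$ is a sum of independent terms in $[0,D/\Delta]$ with mean at most $w/\Delta\le b/6$. Hence $\Pr[X>b]\le2^{-b\Delta/D}\le2^{-h}$.
- Suppose $w>2\beta m$. Then $Y$ is a sum of independent terms in $[0,D]$ with mean $w/\beta>2m$. Hence $\Pr[Y<m]\le e^{-m/(4D)}=e^{-h/4}$.

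So $S$ is unsafe at $j$ with probability at most $1/(Qn^2)$. By a union bound, the runs on the two instances coincide with probability at least $1-1/n$.

*Conclusion.* When the runs coincide, the output has value at most the low optimum. Its expected value on the high instance is therefore at most $(2k+1)b+m/n\le(2k+2)b$. This gives $\alpha\ge\beta/(2k+2)$. $\square$

**Remark 4.1.** Without the elements outside the groups, the high instance has $n/\mathrm{OPT}=(12\beta^2)^k$. The bound then reads $\Omega((n/\mathrm{OPT})^{1/(2k)}/k)$.

For fixed $k$ this is tight up to logarithmic factors, for every known matroid rank function $f$. Guess a power of two $r$ with $r\le\mathrm{OPT}<2r$. Run alternating-filter with $\ell=2k$, $\tau=1/2$ and $K=(16n/r)^{1/\ell}$. A maximum common independent set $O$ is $\tau$-rich. By Lemma 2.1, the first step discards at most $8\delta_1n=r/2\le|O|/2$ of its elements. The rest of the proof of Theorem 3.2 uses only $\delta_t=K\delta_{t-1}$ and $\delta_\ell=1/K$. It gives factor $O(k^2K\log n)$, including the cost of the guess.

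### 4.3 A known matroid

The following is a variant of the construction in [BS18].

*Proof of the lower bound in Theorem 1.2.* Set
$$\beta=\lfloor(n/h)^{1/(2k+2)}/3\rfloor,\qquad \Delta=6\beta^2,\qquad b=h,\qquad r=\beta b.$$
The constraint is $|I|\le r$.

Each element starts in layer $1$ and moves independently of the others. It advances from layer $t$ to layer $t+1$ with probability $1/\Delta$ for $t\le k$, and with probability $1/\beta$ for $t=k+1$. It stays in the first layer from which it does not advance, or else in $L_{k+2}$. Define the monotone submodular functions
$$f^t(S)=\min\{r,\ |S|/\beta+c_{[t]}(S)\},$$
and let $f=f^{k+1}$. We have $\mathbb E|L_{k+2}|=n/(\beta\Delta^k)\ge9r$. By Chebyshev's inequality, $\mathbb E[\mathrm{OPT}]\ge r/2$.

The hybrid run answers round $t$ with $f^t$. Let $S$ be a query in that round. If $|S|\ge\beta r$, then $f^t(S)=f(S)=r$. Otherwise, given $L_1,\dots,L_{t-1}$, the number of elements of $S$ beyond layer $t$ is binomial with mean at most $\beta r/\Delta=b/6$. It is at most $b$ except with probability $2^{-h}$, and in that case $f^t(S)=f(S)$. So the hybrid run is the actual run with probability at least $1-1/n$.

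Let $I$ be the hybrid output, replaced by $\emptyset$ if it has more than $r$ elements. It is determined by $L_1,\dots,L_k$, so $\mathbb E|I\cap L_{k+2}|\le r/\beta=b$. Also,
$$f(I)\le b+(k+1)b+|I\cap L_{k+2}|.$$
The actual output therefore has expected value at most $(k+3)b+r/n\le(k+4)b$. This gives $\alpha\ge\beta/(2(k+4))$. $\square$

## 5 Estimating the blocking probabilities

To filter $X$ at rate $\delta$, draw $s=\lceil32\ln(4n\ell)\rceil$ independent samples from $\delta X$. Keep the elements that are blocked by at most $3s/8$ of them. This takes $O(ns)$ queries in one round, and the queries do not depend on $\tau$ once $X$ is given.

**Lemma 5.1.** *For every $\tau$, with probability at least $1/2$, all $\ell$ sets computed in this way are filters.*

*Proof.* Condition on the preceding steps. By Hoeffding's inequality, the observed blocking frequency of an element differs from its blocking probability by more than $1/8$ with probability at most $2e^{-s/32}\le1/(2n\ell)$. Take a union bound over elements and steps. If no estimate fails, every kept element has blocking probability at most $1/2$, and every discarded element has blocking probability at least $1/4$. $\square$

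## Appendix A: Preliminaries

**Submodular functions.** A function $f$ is monotone and submodular if $f_S(e)\ge f_T(e)\ge0$ whenever $S\subseteq T$. For such a function, $\delta\mapsto F(\delta X)$ is concave on $[0,1]$ [CCPV11]. Since $f(\emptyset)=0$, this gives $F(\delta X)\ge\delta f(X)$. It also gives $F(K\delta X)\le K\,F(\delta X)$ for $K\ge1$ and $K\delta\le1$.

**Combinatorial constraints.** In a matroid, $\operatorname{rank}(S)$ is the largest size of an independent subset of $S$, and
$$\operatorname{span}(S)=\{e:\operatorname{rank}(S+e)=\operatorname{rank}(S)\}.$$
A loop is an element of $\operatorname{span}(\emptyset)$. A span query asks whether $e\in\operatorname{span}(S)$, and two rank queries answer it.

A $p$-matchoid consists of matroids on subsets of $\mathcal N$, with each element in at most $p$ of them. A set is independent if its restriction to each of these matroids is independent. Its span is the set itself together with the spans of its restrictions. With this definition, span is monotone and $B(R)$ is independent.

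**Probability.** The Harris inequality states that $\mathbb E[gg']\ge\mathbb E[g]\,\mathbb E[g']$ for bounded nondecreasing functions $g,g'$ of independent random variables.

We use two Chernoff bounds. If $X$ is a sum of independent variables in $[0,d]$ with mean $\mu$, then
$$\Pr[X\ge a]\le2^{-a/d}\ \text{ for } a\ge6\mu,\qquad\text{and}\qquad\Pr[X\le\mu/2]\le e^{-\mu/(8d)}.$$
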